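# The Memory Cost of Exact Tree Search in Causal Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer that searches over continuous thoughts must return to vectors it produced earlier. Every such vector remains in its context, but softmax attention retrieves it only approximately. We ask how many real coordinates a causal Transformer can recover exactly. We prove that a decoder of depth $K$ and width $p$ that is exact at infinitely many attention temperatures can recall at most $Kp$ of them, the state size of its uniform-attention counterpart. The bound is unconditional and places no restriction on head count, feed-forward size, weight norms, or precision.

For depth-first search with $H$ levels, branching factor $C$, and $d$-dimensional thoughts, the optimal depth of such a decoder is $\Theta(1+HCd/p)$ at every width $p\gtrsim d+C$. Below this threshold, the error cannot decay faster than exponentially in the inverse temperature. Exceptional temperatures do occur: two layers of width $O(d+C)$ can be exact at one tuned temperature. Using Schanuel's conjecture, we also show that ReLU decoders with rational weights obey the lower bound even at a single rational temperature.

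## 1. Introduction

Tree-structured reasoning keeps several partial solutions available and resumes one when another fails (Yao et al., 2023). An external search program pays for this with memory. Depth-first search (DFS) stores a path and its untried siblings, and breadth-first search stores a whole level. A Transformer that runs the search internally appears to avoid this cost, since attention can reach everything it has written.

Fukushima & Suzuki (2026) construct such internal controllers, and their guarantees come in two forms. On explicit trees, retrieved node names can be rounded, so the controllers are exact at every sufficiently large inverse temperature. On implicit trees, their Problem III, the controller must also retrieve real-valued thoughts. There the guarantee retains an exponentially small error, and no rollout theorem is given, because the perturbed thoughts are fed back into candidate generation.

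This contrast suggests a question: how large must a controller be for the first kind of guarantee to hold with continuous thoughts? We answer it for causally masked attention, as used in autoregressive decoders. The memory cost of the external program reappears in the architecture. Depth times width must be proportional to the total dimension of the thoughts to which the search may still return.

### 1.1. Contributions

**A recall bound at every depth.** Below the size threshold, a decoder is exact on almost every input at only finitely many temperatures. The proof freezes the feed-forward branches and continues the computation analytically to uniform attention.

**A tight depth–width trade-off for DFS.** We match the lower bound up to a constant factor. For smaller decoders, we show that an exponential error tail is unavoidable, and that two layers attain such a tail.

**Exceptional temperatures and their arithmetic.** At a tuned temperature, three heads can cancel each other's leakage exactly. This construction uses the weight $\ln 2$. Given Schanuel's conjecture, no ReLU decoder below the threshold is exact with algebraic weights and temperature.

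### 1.2. Related work

**Search inside Transformers.** We adopt the implicit-tree interface of Fukushima & Suzuki (2026), whose controllers are unmasked. For discrete graphs, Ma & Sojoudi (2026) give a two-layer DFS controller and a finite-precision lower bound for one layer. Their backtracking head cancels completed excursions, and our constructions use a similar cancellation for thought vectors.

**Transformer lower bounds.** Kozachinskiy (2024) treats one layer at infinite precision, and Chen et al. (2025) treat multilayer decoders at bounded precision. For deep real-valued models, Dooley et al. (2026) obtain hard languages from VC-dimension bounds, and Pasten et al. (2026) obtain a computable one by diagonalization. These results concern discrete outputs and need no assumption on temperature. We require exact real outputs, and obtain an explicit bound that is tight at every depth.

**Softmax, hard, and uniform attention.** Yang et al. (2024) simulate hard attention by lowering the temperature. Uniform causal attention, like linear attention, is a recurrent computation (Katharopoulos et al., 2020). On discrete retrieval tasks, Transformers are much more efficient than recurrent models (Jelassi et al., 2024) and uniform-attention models (Altabaa et al., 2026). We show that this advantage disappears for exact recall of real vectors over a range of temperatures.

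**Transcendence arguments.** Madden et al. (2024) use the transcendence of $e$ to study injectivity of attention. Section 5 follows the principle that Schanuel's conjecture excludes accidental identities among iterated exponentials (Macintyre, 1991).

## 2. Problem Formulation and Model Interface

### 2.1. Implicit trees and search tokens

Fix integers $H,C\ge2$ and reals $Z,R,\Delta>0$ with $(C-1)\Delta<2R$. Let $S:=\sum_{h=1}^HC^{h-1}$. A fixed dictionary assigns vectors $a_v\in\{\pm1/\sqrt d\}^d$ to $S$ node names and to the symbols $0$ and $\mathrm{eos}$. Distinct vectors have inner product below $1/2$ in absolute value. In particular $2^d\ge S+2$, so $H\le d$.

An instance $\mathcal T$ is a rooted tree with distinct node names, at most $H$ levels, and at most $C$ indexed children per node. The root has level 1 and parent $0$. Each node has a thought $z_v\in\mathbb R^d$ with $\|z_v\|_2\le Z$. Each non-root node has a reward $r_v\in[-R,R]$, and sibling rewards differ by at least $\Delta$.

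Let $e_1,\dots,e_{C+1}$ be the standard basis. The front end $g(z_u,a_u,e_j)$ returns $(z_v,a_v,r_v)$ if $u$ has a $j$-th child $v$, and $(0,a_{\rm eos},0)$ otherwise.

Tokens have blocks $(z,z_{\rm src},P,U,V,r,\phi,b,\iota)$. The node stored in $U$ is the *current node*. If $v$ is the $j$-th child of $u$, and $\pi$ is the parent of $u$, set

$$
\begin{aligned}
\mathrm{cand}(v)&:=(z_v,z_u,a_\pi,a_u,a_v,r_v,e_{j+1},0,1),\\
\mathrm{enter}(v)&:=(z_v,z_v,a_u,a_v,0,0,e_1,0,1),\\
\mathrm{leave}(v)&:=(z_u,z_u,a_\pi,a_u,0,0,e_1,1,1).
\end{aligned}
$$

The root has only an enter token, with $u=0$.

The trace of a node $u$ begins with $\mathrm{enter}(u)$ and the candidate tokens of its children in index order. Then, for each child $v$ in decreasing reward order, it contains the trace of $v$ followed by $\mathrm{leave}(v)$. The teacher sequence $o_1,\dots,o_n$ is the trace of the root, so $n\le L:=3S$.

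The input $x_i$ consists of $o_i$ and its proposal $g(z_{\rm src},U,\phi)$. The target at position $i<n$ is $o_{i+1}$. This is Problem III of Fukushima & Suzuki (2026), with the zero scratch block omitted.

### 2.2. Causal controllers and temperature

Call a Borel map *branched* if at each point it agrees with one of finitely many everywhere real-analytic maps, its *branches*. A ReLU network has one affine branch per activation pattern. GELU networks, layer normalization with a positive stabilizer, rounding onto a finite set, and compositions of these are also branched.

A *decoder* $F$ of depth $K\ge1$ and width $p$, run at inverse temperature $\lambda$, computes $y_i^0=\psi_{0,i}(x_i)$ and, for $\ell=1,\dots,K$,

$$
y_i^\ell=\psi_{\ell,i}\Big(y_i^{\ell-1}+\sum_{q}\sum_{i'\le i}\alpha^{\ell,q}_{i,i'}\,W_{\ell,q}(y_{i'}^{\ell-1})\Big),
\qquad
\alpha^{\ell,q}_{i,i'}=\frac{\exp(\lambda s^{\ell,q}_{i,i'})}{\sum_{k\le i}\exp(\lambda s^{\ell,q}_{i,k})}.
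$$

Here $q$ ranges over finitely many heads, $y_i^0,\dots,y_i^{K-1}\in\mathbb R^p$, and $y_i^K$ is the prediction. The maps $\psi_{\ell,i}$ are branched, and the value maps $W_{\ell,q}$ are everywhere analytic. Each score is an everywhere analytic function of $(y_i^{\ell-1},y_{i'}^{\ell-1})$ and may depend on both positions. Absolute and rotary positional encodings are therefore covered.

A *ReLU decoder* has ReLU networks $\psi_{\ell,i}$, linear values, and bilinear scores. It is *standard* if none of these depends on position.

The teacher-forced loss is

$$
\mathcal L_F(\mathcal T,\lambda):=\tfrac12\sum_{i<n}\|y_i^K-o_{i+1}\|_2^2 .
$$

We call $F$ *exact at $\lambda$* if this loss vanishes on every instance. By induction on $i$, this is equivalent to unrounded autoregressive execution reproducing every teacher sequence. As in the construction of Fukushima and Suzuki, one controller serves all front ends. Theorem 4.2 also treats a single fixed front end.

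### 2.3. Recall families

A *recall family of dimension $M$* is a family of input and target sequences indexed by $\theta=(\theta_1,\dots,\theta_m)\in\Theta$. The $\theta_k$ are vector blocks, and $\Theta\subseteq\mathbb R^M$ has nonempty interior. We require positions $c<i_1<\dots<i_m$ such that:

- **(R1)** A fixed coordinate block of the target at $i_k$ equals $\theta_k$.
- **(R2)** For $c<i\le i_k$, the input $x_i$ is an affine function of $\theta_1,\dots,\theta_{k-1}$.

Inputs up to the *cut* $c$ may depend on $\theta$ arbitrarily. Writing $\widehat\theta_k$ for the corresponding block of the prediction at $i_k$, define

$$
\mathcal E_F(\theta,\lambda):=\sum_{k=1}^m\|\widehat\theta_k-\theta_k\|_2^2 .
$$

## 3. Approximation Analysis: Transformer Constructions

Let

$$
M_{\rm DFS}:=(H-1)Cd,\qquad p_0:=c_0(d+C),
$$

where $c_0$ is a sufficiently large universal integer. Thus $p_0$ has the same order as the width used by Fukushima and Suzuki. All three constructions are standard ReLU decoders, with at most three heads per layer and feed-forward networks of size polynomial in the width. Proofs are in Appendix A.

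Each construction uses its first layer to decide the next search move. Retrieving the required record by direct attention then gives a causal controller with an exponential tail.

**Theorem 3.1 (Approximate execution).** *There is a decoder of depth 2 and width $p_0$ with $\mathcal L_F(\mathcal T,\lambda)\le e^{-\lambda}$ for every instance and every $\lambda\ge1$.*

To remove the tail, we assign each node an address and keep a running sum at each address. Finished subtrees cancel from these sums.

**Theorem 3.2 (Exact execution over a temperature range).** *For every $p\ge p_0$, there is a decoder of width $p$ and depth at most $2+32M_{\rm DFS}/p$ that is exact at every $\lambda\ge1$.*

At a known temperature, three heads can isolate one address without computing the other sums.

**Theorem 3.3 (Exact execution at one temperature).** *There is a decoder of depth 2 and width $p_0$ that is exact at $\lambda=1$.*

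## 4. Lower-Bound Analysis

We now show that the size required in Theorem 3.2 is optimal. Proofs are in Appendix B.

### 4.1. Generic recall bound

**Theorem 4.1 (Recall bound for causal decoders).** *Fix a recall family of dimension $M$ and a decoder $F$ with $Kp<M$. There is a Lebesgue-null set $\mathcal N_F\subset\mathbb R^M$ such that, for every $\theta\in\Theta\setminus\mathcal N_F$:*

1. *$\mathcal E_F(\theta,\lambda)=0$ for only finitely many $\lambda\ge0$.*
2. *There is $a<\infty$ with $\mathcal E_F(\theta,\lambda)\ge e^{-a\lambda}$ for all sufficiently large $\lambda$.*

*For a ReLU decoder, $\mathcal N_F$ is a finite union of affine subspaces of dimension at most $Kp$.*

At $\lambda=0$, the past influences the future only through one sum in $\mathbb R^p$ per layer. A decoder that is exact for large $\lambda$ need not work at $\lambda=0$, because its feed-forward networks change branch. With the branches held fixed, however, exactness does extend to $\lambda=0$. The choice of branches carries finitely many bits. This suffices to retrieve node names, but adds no real dimensions.

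### 4.2. Problem-level bounds

**Theorem 4.2 (Lower bound for DFS).** *If $Kp<M_{\rm DFS}$, there is an instance whose loss vanishes at only finitely many $\lambda\ge0$ and is at least $e^{-a\lambda}$ for some $a<\infty$ and all large $\lambda$.*

*Moreover, there are a front end, Lipschitz in its thought argument, and a distribution of root thoughts with the following property. For every ReLU decoder with $Kp<M_{\rm DFS}$, both conclusions hold for the population risk $\mathbb E\,\mathcal L_F(\mathcal T,\lambda)$.*

Theorems 3.2 and 4.2 give the trade-off immediately.

**Corollary 4.3 (Optimal depth).** *Let $K^\star(p)$ be the least depth of a width-$p$ decoder that is exact at infinitely many $\lambda\ge0$. For every $p\ge p_0$,*

$$
\frac{(H-1)Cd}{p}\le K^\star(p)\le2+\frac{32(H-1)Cd}{p}.
$$

At width $p_0$ with $C\le d$, the optimal depth is therefore $\Theta(HC)$. Two layers suffice for approximate execution, or for exactness at one temperature.

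The same argument applies to other tasks. In *breadth-first search*, the teacher lists nodes level by level, emitting each enter token followed by that node's candidate tokens. In *copying*, the sequence is $\theta_1,\dots,\theta_m,0,\theta_1,\dots,\theta_m$, with $\theta_k\in[0,1]^d$ and $m\ge2$, and the second copy is to be predicted.

**Corollary 4.4 (Breadth-first search and copying).** *Exactness at infinitely many $\lambda\ge0$ requires $Kp\ge Sd/4$ for breadth-first search and $Kp\ge md$ for copying. At $\lambda=1$, one layer of width $O(d\log m)$ with positional information can copy exactly.*

For fixed $C$, the number of thought vectors that the architecture must accommodate is linear in $H$ for DFS and exponential in $H$ for breadth-first search. These are the classical space requirements of the two algorithms.

## 5. Algebraic Weights at a Fixed Temperature

Theorem 3.3 uses a transcendental weight, whereas stored model weights are rational. To study this restriction, still in exact arithmetic, we use the following statement.

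**(SC)** *If $\xi_1,\dots,\xi_r\in\mathbb R$ are linearly independent over $\mathbb Q$, then $\mathbb Q(\xi_1,\dots,\xi_r,e^{\xi_1},\dots,e^{\xi_r})$ has transcendence degree at least $r$.*

For algebraic $\xi_i$, this is the Lindemann–Weierstrass theorem (Baker, 1975). In general it is the real case of Schanuel's conjecture. Pasten et al. (2026) report a recent proof by OpenAI (2026). We have not checked that proof, so we keep (SC) as an explicit hypothesis. Sections 3 and 4 do not use it.

**Theorem 5.1 (Recall bound for algebraic weights).** *In the setting of Theorem 4.1, let $F$ be a ReLU decoder. Suppose that its weights, $\lambda$, $\theta$, and the inputs at $\theta$ are algebraic. Assume either (SC) or that every score in this run is algebraic. Then $\mathcal E_F(\theta,\lambda)=0$ implies $\theta\in\mathcal N_F$.*

**Corollary 5.2.** *Assume (SC), or assume $K=1$. A ReLU decoder with algebraic weights that executes DFS exactly at one algebraic $\lambda$ satisfies $Kp\ge M_{\rm DFS}$.*

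The proofs are in Appendix C.

## 6. Conclusion

A causal Transformer can attend to its whole history, yet over a range of temperatures it can recall only $Kp$ real coordinates exactly. This determines the depth–width cost of DFS over continuous thoughts and shows that smaller decoders must have a softmax tail.

The exponent $a$ depends on the decoder and is not quantified, so we obtain no size bound at a fixed positive tolerance. The proof also uses the causal mask and the prescribed token sequence. It does not cover multilayer unmasked controllers or additional scratch tokens. An explicit bound on $a$ would be a natural next step.

## A. Approximation Analysis: Full Constructions

### A.1. Feed-forward primitives

Let $\sigma(t):=\max\{t,0\}$.

**Lemma A.1 (Exact ReLU operations).** *ReLU networks compute the following exactly:*

1. *the bit $\mathbf 1\{t>0\}$, provided $t\notin(0,\gamma)$ for a fixed $\gamma>0$;*
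2. *the product $\chi t$, for $\chi\in\{0,1\}$ and $|t|\le A$ with $A$ fixed;*
3. *the vector $y$ from $(1/N,y/N)$, for bounded $y$ and an integer $1\le N\le N_0$, in depth $O(\log 2N_0)$ and width linear in $\dim y$.*

*Proof.* The first two maps are

$$
\sigma(t/\gamma)-\sigma(t/\gamma-1)
\qquad\text{and}\qquad
\sigma(t-A(1-\chi))-\sigma(-t-A(1-\chi)).
$$

For the third, start from $(t,w)=(0,0)$. For $k=\lfloor\log_2N_0\rfloor,\dots,0$, add $2^k(1/N,y/N)$ to $(t,w)$ if $t+2^k/N\le1$. The quantity $t+2^k/N-1$ is a multiple of $1/N$, so parts 1 and 2 implement each step with $\gamma=1/N_0$. The selected powers form the binary expansion of $N$. The final pair is therefore $(1,y)$. □

Comparisons of integers, Boolean operations, and one-hot encodings follow from part 1. All registers below are bounded uniformly over instances and temperatures, so part 2 always applies. Each head writes into a block that was previously set to zero.

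### A.2. Addresses and search control

The *address* of a non-root node is $(h,j)$, where $h$ is its parent's level and $j$ is its sibling index. We encode it by concatenating the one-hot vectors of $h$ and $j$.

The *write address* of $\mathrm{cand}(v)$, $\mathrm{enter}(v)$, and $\mathrm{leave}(v)$ is the address of $v$. The first token has write address zero. The *read address* at a position is the address of $v$ if the next token is $\mathrm{enter}(v)$ or $\mathrm{leave}(v)$, and zero otherwise.

**Lemma A.2 (Control layer).** *One three-head layer of width $O(d+C)$, together with its adjacent feed-forward networks, computes the following exactly at every position $i<n$ and every $\lambda\ge1$: the number $1/i$, a first-token flag, the type of the next token, and both addresses. It also preserves $x_i$.*

*Proof.* The initial network computes the candidate, leave, and enter flags as $1-\phi_1$, $b$, and $\phi_1-b$. The current node $u$ is the root exactly when $\langle P,a_0\rangle>3/4$. Combining this test with the enter flag marks the first token. The next token is a candidate exactly when $b=0$ and the proposed name is not $\mathrm{eos}$, which is tested in the same way.

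Let $w:=(\phi_2,\dots,\phi_{C+1})$. This is the one-hot sibling index on candidate tokens and zero elsewhere. The network also computes $(r+R+\Delta)w$.

*Level head.* The first head has score zero. It averages the first-token flag and the difference of the enter and leave flags. The results are $1/i$ and $h/i$, where $h$ is the level of $u$. Lemma A.1 recovers $h$.

*Sibling head.* The second head has score $\beta\langle U_{i'},U_i\rangle$. Its values are the three type flags and $(r+R+\Delta)w$. The tokens so far with current node $u$ consist of one enter token, $\kappa$ candidate tokens, and $\rho$ leave tokens. All have score $\beta$, and the other tokens together receive mass at most $Le^{-\beta/2}$.

Put $\mu:=1+\kappa+\rho\le L$. For any $\eta>0$, a sufficiently large $\beta$ makes the output coordinatewise $\eta$-close to

$$
(1,\kappa,\rho,f_1,\dots,f_C)/\mu .
$$

Here $f_j\ge\Delta$ is the shifted reward of child $j$ for $j\le\kappa$, and $f_j=0$ otherwise. Now compute

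$$
\rho=\sum_{k=1}^C\mathbf 1\Big\{\frac\rho\mu-\frac{k-1/2}{\mu}>0\Big\},
\qquad
\mathrm{rank}_j=1+\sum_{k=1}^C\mathbf 1\Big\{\frac{f_k-f_j}{\mu}-\frac{\Delta}{2L}>0\Big\},
$$

and compute $\kappa$ like $\rho$. Every tested quantity has absolute value at least $\min\{1,\Delta\}/(2L)$. With $\eta\le\min\{1,\Delta\}/(4(C+1)L)$, the approximate outputs retain half of this margin. All these integers are therefore recovered exactly. Existing children receive ranks $1,\dots,\kappa$ in decreasing reward order, and absent indices receive rank $\kappa+1$.

*Index head.* The third head has score $\beta\langle V_{i'},U_i\rangle$ and value $w$. If $u$ is not the root, $\mathrm{cand}(u)$ leads every other source by at least $\beta/2$. For large $\beta$, thresholding gives the sibling index $j(u)$. At the root, this output is gated to zero.

*Assembly.* If the next token is not a candidate, all candidates of $u$ are present and its $\rho$ best children are finished. If $\rho<\kappa$, the teacher enters the child of rank $\rho+1$, whose address is given by $h$ and its index. Otherwise it leaves $u$, whose address is $(h-1,j(u))$.

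For a candidate token, the write address is given by $h$ and $w$. For a non-root enter token it is $(h-1,j(u))$. For a leave token it is given by $h$ and the index of rank $\rho$. Lemma A.1 implements all these selections. □

Define each token's *increment* in $\mathbb R^{4d}$ from its own blocks by

$$
\omega:=\begin{cases}
(z,V,z_{\rm src},P)&\text{for a candidate token},\\
(-z,-U,0,0)&\text{for a non-root enter token},\\
(0,0,-z,-P)&\text{for a leave token},
\end{cases}
$$

with $\omega=0$ for the first token. Let $Y_i$ be the sum of the increments at positions up to $i$ whose write address equals the read address at $i$.

**Lemma A.3 (Cancellation).** *Let $v$ have parent $u$, and let $\pi$ be the parent of $u$. If $o_{i+1}=\mathrm{enter}(v)$, then $Y_i=(z_v,a_v,z_u,a_\pi)$. If $o_{i+1}=\mathrm{leave}(v)$, then $Y_i=(0,0,z_u,a_\pi)$.*

*Proof.* The tokens of $v$ already present contribute the stated vectors. Let $v'\ne v$ have the same address. Its parent $u'$ differs from $u$ and lies on the same level. If any token of $v'$ is present, then $u'$ has been entered. The current node lies in the subtree of $u$, so the trace of $u'$ is complete. All three tokens of $v'$ are then present, and their increments sum to zero. □

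**Final formatter.** Given $Y_i$, each type of next token is an affine function of available registers:

- A candidate token uses the proposal, the blocks $z_{\rm src},P,U$, and the shifted phase.
- An enter token uses the first half of $Y_i$ and the current block $U$.
- A leave token uses the second half of $Y_i$ and the current block $P$.

Gating by the next type yields $o_{i+1}$. It remains to compute the relevant half of $Y_i$.

### A.3. Thought transport

*Proof of Theorem 3.1.* After the control layer, use two heads with value $(z,V,z_{\rm src},P)$. Their scores are

$$
\beta\big(\langle U_{i'},U_i\rangle+\langle w_{i'},w_i^{\rm read}\rangle\big)
\qquad\text{and}\qquad
\beta\langle V_{i'},U_i\rangle,
$$

where $w_i^{\rm read}$ is the index part of the read address. Use the first head before $\mathrm{enter}(v)$ and the second before $\mathrm{leave}(v)$.

In each case $\mathrm{cand}(v)$ leads by at least $\beta/2$, and its value contains the required half of $Y_i$. The remaining mass is at most $Le^{-\lambda\beta/2}$. The formatted outputs thus have total loss at most $Ae^{-\lambda\beta}$, for some $A\ge1$ depending only on $L$ and $Z$. Take $\beta\ge1+\ln A$. □

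*Proof of Theorem 3.2.* Let $\nu:=\lfloor p/(16d)\rfloor$. For $c_0\ge16$ we have $\nu\ge1$, and hence $\nu\ge p/(32d)$. Divide the $(H-1)C$ addresses into groups of size at most $\nu$, and add one layer per group after the control layer.

For each address in a group, the preceding network writes $\omega$ into a source block if the token has that write address, and writes zero otherwise. One zero-score head averages all source blocks into destination blocks. The following network adds to an accumulator the destination block of the read address, if that address belongs to the group.

After the last group, the accumulator holds $Y_i/i$. Lemma A.1 recovers $Y_i$, and the formatter is exact. The source and destination blocks use $8d\nu\le p/2$ coordinates, and all other registers use $O(d+C)\le p/2$. The depth is

$$
1+\lceil(H-1)C/\nu\rceil\le2+32M_{\rm DFS}/p .
$$

Only the control layer has nonzero scores, and it is exact for every $\lambda\ge1$. □

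*Proof of Theorem 3.3.* Let $t_{i'}\in\{0,1,2\}$ be the inner product of the write address at $i'$ and the read address at $i$. For a nonzero read address, $t_{i'}=2$ exactly when the two agree.

In the second layer, head $q\in\{0,1,2\}$ has score $q\,t_{i'}\ln2$. Its values are the first-token flag and $\omega$. Since $t_1=0$, at $\lambda=1$ it returns $(1,A_q)/N_q$, where

$$
N_q:=\sum_{i'\le i}2^{qt_{i'}},\qquad A_q:=\sum_{i'\le i}2^{qt_{i'}}\omega_{i'} .
$$

The normalizer $N_q$ is an integer at most $16L$, so Lemma A.1 recovers $A_q$. We now cancel the unwanted terms as in Richardson extrapolation. The polynomial $(X^2-3X+2)/6$ takes the values $0,0,1$ at $X=1,2,4$. Hence

$$
Y_i=(A_2-3A_1+2A_0)/6,
$$

and the formatter is exact. □

## B. Lower-Bound Details

### B.1. Frozen decoders

Fix a recall family. A *pattern* $\tau$ selects one branch of $\psi_{\ell,i}$ for each $0\le\ell\le K$ and $i\le i_m$. There are finitely many patterns. Let $F_\tau$ use the selected branches on all inputs, and let $\mathcal E_\tau$ be its recall error. Every run of $F$ follows some pattern, so

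$$
\mathcal E_F(\theta,\lambda)\ge\min_\tau\mathcal E_\tau(\theta,\lambda).\tag{1}
$$

Softmax denominators are positive for real $\lambda$. For fixed $\theta$, the function $\mathcal E_\tau(\theta,\cdot)$ is therefore analytic on all of $\mathbb R$.

**Lemma B.1 (Uniform-attention bottleneck).** *For each $\tau$, there is an analytic map $\Gamma_\tau:\mathbb R^{Kp}\to\mathbb R^M$ whose image contains every $\theta$ with $\mathcal E_\tau(\theta,0)=0$. For a ReLU decoder, $\Gamma_\tau$ is affine.*

*Proof.* Run $F_\tau$ at $\lambda=0$, and set

$$
\zeta_\ell:=\sum_{i'\le c}\sum_qW_{\ell,q}(y_{i'}^{\ell-1})\in\mathbb R^p,
\qquad \zeta:=(\zeta_1,\dots,\zeta_K).
$$

At a position $i>c$, the attention term in layer $\ell$ is

$$
\frac1i\Big(\zeta_\ell+\sum_{c<i'\le i}\sum_qW_{\ell,q}(y_{i'}^{\ell-1})\Big).
$$

By induction on $\ell$, each $y_i^\ell$ with $i>c$ is an everywhere analytic function of $(\zeta,x_{c+1},\dots,x_i)$. By (R2),

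$$
\widehat\theta_k=G_k(\zeta,\theta_1,\dots,\theta_{k-1})
$$

for an everywhere analytic map $G_k$. Define the blocks of $\Gamma_\tau$ recursively by

$$
\Gamma_{\tau,k}(\zeta):=G_k\big(\zeta,\Gamma_{\tau,1}(\zeta),\dots,\Gamma_{\tau,k-1}(\zeta)\big).
$$

If the recall error vanishes, induction on $k$ gives $\theta=\Gamma_\tau(\zeta)$. For a ReLU decoder, every map in this argument is affine. □

### B.2. Low-temperature asymptotics

Let $\mathcal G$ be the class of functions that, for all large $\lambda$, have the form

$$
f(\lambda)=\Phi\big(\mu_1(\lambda),\dots,\mu_r(\lambda)\big),
\qquad
\mu_j(\lambda)=\lambda^{k_j}e^{-\gamma_j\lambda}.
$$

Here the $k_j\ge0$ are integers, the $\gamma_j$ are positive, and $\Phi$ is a power series convergent near the origin. Such a function has the limit $f(\infty)=\Phi(0)$.

**Lemma B.2 (Closure under attention).** *For every $\tau$ and $\theta$, we have $\mathcal E_\tau(\theta,\cdot)\in\mathcal G$.*

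*Proof.* The class contains the constants and has two closure properties.

(i) Suppose $f_1,\dots,f_k\in\mathcal G$ and $G$ is analytic near $(f_1(\infty),\dots,f_k(\infty))$. Then $G(f_1,\dots,f_k)\in\mathcal G$, by merging the lists of functions $\mu_j$ and composing the series.

(ii) If $f\in\mathcal G$, then $\lambda(f-f(\infty))\in\mathcal G$. Indeed, write $\Phi(w)-\Phi(0)=\sum_jw_j\Phi_j(w)$ with convergent series $\Phi_j$. Then $\lambda(f-f(\infty))=\sum_j(\lambda\mu_j)\Phi_j(\mu)$, and each $\lambda\mu_j$ may be added to the list.

Suppose the scores $s_1,\dots,s_i$ of one attention row lie in $\mathcal G$, and let $s^\star:=\max_js_j(\infty)$. Then

$$
e^{\lambda(s_j-s^\star)}=e^{-\lambda(s^\star-s_j(\infty))}\cdot e^{\lambda(s_j-s_j(\infty))} .
$$

The first factor is either 1 or a decaying exponential. The second lies in $\mathcal G$ by (ii) and (i), and tends to 1. The sum over $j$ therefore has limit at least 1, so (i) places the attention weights in $\mathcal G$.

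All other operations of $F_\tau$ are everywhere analytic. Induction over the layers proves the claim. □

**Lemma B.3 (No superexponential decay).** *If $f\in\mathcal G$ is not eventually zero, then $|f(\lambda)|\ge e^{-a\lambda}$ for some $a<\infty$ and all large $\lambda$.*

*Proof.* Write $\Phi(w)=\sum_\alpha\varphi_\alpha w^\alpha$. Below any bound there are only finitely many multi-indices $\alpha$, measured by $\langle\alpha,\gamma\rangle$. For large $\lambda$, absolute convergence lets us regroup the series as

$$
f(\lambda)=\sum_bQ_b(\lambda)e^{-b\lambda},
\qquad
Q_b(\lambda):=\sum_{\langle\alpha,\gamma\rangle=b}\varphi_\alpha\lambda^{\langle\alpha,k\rangle}.
$$

Some polynomial $Q_b$ is nonzero. Choose the least such $b$, and choose an integer $D$ with $D\min_j\gamma_j>b$.

The terms with $|\alpha|\ge D$ sum to $O(\max_j\mu_j^D)=o(e^{-b\lambda})$. The remaining terms are finite in number and include all those with $\langle\alpha,\gamma\rangle\le b$. Thus $f(\lambda)=(Q_b(\lambda)+o(1))e^{-b\lambda}$, and $a=b+1$ works. □

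*Proof of Theorem 4.1.* Set $\mathcal N_F:=\bigcup_\tau\Gamma_\tau(\mathbb R^{Kp})$. A smooth image of $\mathbb R^{Kp}$ in $\mathbb R^M$ is null when $Kp<M$. In the ReLU case, each image is an affine subspace of dimension at most $Kp$.

Fix $\theta\notin\mathcal N_F$ and a pattern $\tau$. Lemma B.1 gives $\mathcal E_\tau(\theta,0)>0$. By the identity theorem, $\mathcal E_\tau(\theta,\cdot)$ has finitely many zeros in each bounded interval, and in particular is not eventually zero.

Lemmas B.2 and B.3 now give $\mathcal E_\tau(\theta,\lambda)\ge e^{-a_\tau\lambda}$ for large $\lambda$. Hence this function has finitely many zeros on $[0,\infty)$. Both conclusions follow from (1), since there are finitely many patterns. □

### B.3. Deriving the problem-level bounds

**Lemma B.4 (DFS recall family).** *The DFS traces contain a recall family of dimension $M_{\rm DFS}$ whose inputs are algebraic whenever $\theta$ is.*

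*Proof.* Take a path $u_1,\dots,u_H$ starting at the root. For $h<H$, give $u_h$ exactly $C$ children. The first is $u_{h+1}$, and the others are leaves. Fix rational rewards that decrease with the sibling index, which is possible because $(C-1)\Delta<2R$.

Set $z_{u_H}=0$, and let the other $(H-1)C$ thoughts vary freely in the ball of radius $Z$. Place the cut immediately before $\mathrm{enter}(u_H)$. All later tokens are enter or leave tokens, and every node is current at some position after the cut.

List the nodes other than $u_H$ in the order in which they first become current after the cut. Let $\theta_k$ be the thought of the $k$-th node, and let $i_k$ be the position just before it becomes current. Then (R1) holds for the block $z$.

For $c<i\le i_k$, the current node is $u_H$ or one of the first $k-1$ listed nodes. The only variable blocks of $o_i$ are two copies of that node's thought. At a leaf, the proposal is constant. At $u_h$ with $h<H$, its only variable block is $z_{u_{h+1}}$, and $u_{h+1}$ is current before $u_h$ in the sequence after the cut. This proves (R2).

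All input coordinates other than thoughts are rational or $\pm1/\sqrt d$. □

*Proof of Theorem 4.2.* On this family, $\mathcal L_F\ge\mathcal E_F/2$. Choose $\theta\in\Theta\setminus\mathcal N_F$ and apply Theorem 4.1, increasing $a$ to absorb the constant.

For the second statement, put $M=M_{\rm DFS}$ and

$$
\theta(t):=\frac Z{\sqrt d}\,(t,t^2,\dots,t^M),\qquad t\sim\mathrm{Unif}[1/2,1].
$$

The first coordinate of each internal node's thought is $(Z/\sqrt d)t^k$, where $k\ge1$ depends only on the node. Define the front end to rescale that coordinate, clip it to $[2^{-k},1]$, and take its $k$-th root to recover $t$. It then returns the requested child's data under $\theta(t)$. This single Lipschitz front end generates the instance $\theta(t)$ from its root thought.

A proper affine subspace contains $\theta(t)$ for at most $M$ values of $t$, since those values are roots of a nonzero polynomial of degree at most $M$. For a ReLU decoder with $Kp<M$, we therefore have $\theta(t)\notin\mathcal N_F$ for all but finitely many $t$.

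If the risk vanished along an infinite sequence of distinct temperatures, almost every $t$ would have zero loss at all of them. This contradicts Theorem 4.1.

Finally, consider the closed sets

$$
A_j:=\{t:\mathcal E_F(\theta(t),\lambda)\ge e^{-j\lambda}\text{ for all }\lambda\ge j\},\qquad j=1,2,\dots
$$

They cover all but finitely many $t$, so some $A_j$ has positive probability. For $\lambda\ge j$, the risk is at least $\frac12\mathbb P(A_j)e^{-j\lambda}$. □

*Proof of Corollary 4.4.* For breadth-first search, take the complete tree with fixed rewards and internal thoughts. Cut immediately before the first leaf is entered, and give that leaf thought zero. The remaining tokens enter the leaves one at a time and have constant proposals. The other leaf thoughts thus form a recall family of dimension $(C^{H-1}-1)d\ge Sd/4$.

For copying, take $c=m$ and $i_k=m+k$, which gives dimension $md$. Theorem 4.1 yields both lower bounds.

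For the upper bound, let $B:=\lceil\log_2m\rceil$. Encode each $k\le m$ by the $B$ bits of $k-1$ followed by their complements. Use this code as the key at position $k$ and as the query at position $m+k$. Position $k\le m$ has value $\theta_k$, and later positions have zero keys and values. A key–query inner product $t$ lies in $\{0,\dots,B\}$ and equals $B$ only at the desired source.

Choose a polynomial $\sum_{q=0}^Bb_qX^q$ that equals 1 at $2^B$ and vanishes at $2^0,\dots,2^{B-1}$. Give head $q$ the score $qt\ln2$ and its own output block. Its normalizer $N_{q,i}$ depends only on the position. A position-dependent linear readout with coefficients $b_qN_{q,i}$ therefore returns $\theta_k$. The width is $O(dB)$. □

## C. Algebraic Weights: Proofs

*Proof of Theorem 5.1.* Absorb $\lambda$ into the score matrices, and let $\tau$ be the activation pattern of the given run. Its affine branches have algebraic coefficients.

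The finitely many scores in this run generate a free abelian subgroup of $\mathbb R$. Let $\xi_1,\dots,\xi_r$ be a basis, which is linearly independent over $\mathbb Q$. Put $X:=(e^{\xi_1},\dots,e^{\xi_r})$.

Introduce variables $T=(T_1,\dots,T_r)$. Repeat the computation of $F_\tau$ with one change. Wherever the original run exponentiated a score $\sum_jn_j\xi_j$, use the Laurent monomial $\prod_jT_j^{n_j}$ instead.

Each softmax denominator is now a sum of such monomials. Every activation is therefore a rational function of $T$ with algebraic coefficients, whose denominator does not vanish on $(0,\infty)^r$. At $T=X$, this computation is the original run. At $T=(1,\dots,1)$, it is the run of $F_\tau$ with uniform attention.

The original scores are bilinear in the original activations, so they lie in $\overline{\mathbb Q}(X)$. Each $\xi_j$ is an integer combination of scores and lies in the same field. Hence (SC) implies that $X_1,\dots,X_r$ are algebraically independent. If all scores are algebraic, so are the $\xi_j$, and the Lindemann–Weierstrass theorem gives the same conclusion.

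Each coordinate of $\widehat\theta_k(T)-\theta_k$ is a rational function with algebraic coefficients that vanishes at $X$. It therefore vanishes identically. Evaluating at $T=(1,\dots,1)$ gives $\mathcal E_\tau(\theta,0)=0$, and Lemma B.1 yields $\theta\in\mathcal N_F$. □

*Proof of Corollary 5.2.* Suppose $Kp<M_{\rm DFS}$, and use the family of Lemma B.4. A finite union of proper affine subspaces is closed and nowhere dense, so $\Theta\setminus\mathcal N_F$ contains a rational point. The inputs at that point are algebraic. When $K=1$, all scores are algebraic as well. By Theorem 5.1, the recall error there is positive, so the decoder is not exact. □
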